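# Transformer Learns a Preconditioned Lasso: Variable Selection under Correlation and Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is known to teach a one-layer transformer to pick out the relevant group of variables when the groups are independent and the sample is infinite. Independence removes the main difficulty of variable selection, because an irrelevant group is then uncorrelated with the label. In this work, we identify the selection procedure that a transformer carries out on a finite sample of dependent groups. We prove that a multi-head transformer with large initial value vectors, trained to zero loss without weight decay or early stopping, solves a penalized regression problem up to an explicit error. The peaks of its attention map minimize a Lasso objective whose residual is whitened by the Gram matrix of the data, and the reciprocals of its attention weights give the slacks in the optimality conditions. When the groups share latent factors, which may also affect the label directly, the transformer behaves as if these factors had been observed and regressed out. It recovers exactly the relevant groups among $D$ from $O(\log D)$ samples, including on distributions where the ordinary Lasso fails at every penalty level. We also locate the boundary between success and failure, which is the irrepresentable condition for the covariance left after the factors are removed.

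## 1 Introduction

Transformers (Vaswani et al., 2017) use attention to decide which parts of an input enter a prediction, and attention maps are often read as a list of the variables that matter. This reading treats a trained transformer as a variable selection procedure. It is natural to ask which procedure it is, and when it gives the right answer.

Zhang, Meng and Cao (2025) studied this question for group-sparse classification. Their tokens are $D$ independent Gaussian groups of variables, one of which determines the label. They proved that gradient descent on the population loss moves almost all attention to that group. Zhang, Zhao, Gu and Cao (2026) obtained related guarantees for a class of regression problems, again with independent Gaussian tokens and the population loss.

With independent groups, these problems can be solved by ranking the groups by their correlation with the label. The statistical theory of variable selection is mostly concerned with designs where this ranking is wrong. An irrelevant variable may be correlated with the relevant ones, or may share a hidden cause with the label. Even the Lasso (Tibshirani, 1996) then selects false variables unless the design satisfies the irrepresentable condition (Zhao and Yu, 2006). The results above leave open whether attention is worse than the Lasso on such designs, equivalent to it, or better.

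We answer this question for a multi-head version of the model of Zhang et al. (2025), with all parameters trained at one learning rate. We make three contributions.

1. **We identify the estimator** (Theorem 3.2). On every sample that satisfies three deterministic regularity conditions, gradient descent drives the loss to zero and the attention map splits into peaks and a background. The peaks solve a preconditioned Lasso whose penalty level is the total norm of the initial value vectors divided by the sample size. The background interpolates the Lasso residual. No relation between inputs and labels is assumed.

2. **We show that attention adjusts for hidden factors** (Theorem 4.2). For Gaussian groups with latent factors and an arbitrary sub-Gaussian label, the attention map and the predictions approach those of an oracle that observes the factors. For signals of size $\lambda$, it suffices that
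$$\lambda^{-2}\log D+\lambda^{-5}\ \lesssim\ n\ \lesssim\ \lambda^2D .$$
The first term is necessary for any method.

3. **We characterize when selection succeeds** (Corollary 4.3). Compute the irrepresentable constant from the covariance that remains after the factors are removed. The transformer selects exactly the relevant groups if this constant is below one, and selects a false group if it is above one. Correlation through the factors plays no role.

**Notation.** We write $[D]=\{1,\dots,D\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|w\|_K^2=w^\top Kw$. A vector $\beta\in\mathbb R^{dD}$ has blocks $\beta_j\in\mathbb R^d$, and its support is the set of nonzero blocks. A bar denotes an average over groups, as in $\bar x=D^{-1}\sum_jx_j$. For an array indexed by $(h,j)\in[H]\times[D]$, let $\mathrm{rms}(g)^2=(HD)^{-1}\sum_{h,j}g_{hj}^2$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on the number $M$ and the set $\mathcal U$ introduced below. In particular, $d$ and $H$ are treated as fixed.

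## 2 Additional related works

**Token selection by attention.** Edelman et al. (2022) proved capacity bounds for attention that are logarithmic in the sequence length. Training guarantees are known for patch association (Jelassi et al., 2022), sparse token averaging (Wang et al., 2024), single-location regression (Marion et al., 2025), sparse-token classification (Barnfield et al., 2025) and sparse XOR (Han and Ghoshdastidar, 2025). These works do not address confounding or the irrepresentable condition. Tarzanagh et al. (2023) relate attention to margin maximization. Varre et al. (2026) show that gradient flow polarizes softmax outputs. Their argument tracks differences of exponentiated negative logits, which is also the starting point of Lemma 5.2.

**Implicit regularization.** Reparameterized linear models have implicit penalties between $\ell_2$ and $\ell_1$ (Woodworth et al., 2020), sometimes only after a change of time (Azulay et al., 2021). With early stopping, they recover sparse or group-sparse vectors on incoherent designs (Vaškevičius et al., 2019; Li et al., 2023). The closest work is Zhou and Ge (2023), who add a linear component to a quadratic parameterization so that one part learns a sparse signal and the other interpolates noise. The absorption of noise by many weak directions is familiar from benign overfitting (Bartlett et al., 2020).

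**Selection with correlated variables.** Conditions for Lasso and group Lasso consistency are due to Zhao and Yu (2006), Bach (2008) and Wainwright (2009), among others. The preconditioner that appears here is the Puffer transformation of Jia and Rohe (2015), which was designed to circumvent the irrepresentable condition. Related explicit methods are the sparse-plus-dense estimator of Chernozhukov et al. (2017), spectral deconfounding (Ćevid et al., 2020) and factor-adjusted selection (Fan et al., 2020). The benefit of such adjustment is theirs. Our result is that training softmax attention performs the adjustment implicitly.

## 3 Transformers learn a preconditioned Lasso

This section describes the data, the model and the estimator, and then states the main theorem.

**Group sparse learning problem.** An input is a matrix $X=[x_1,\dots,x_D]\in\mathbb R^{d\times D}$ whose columns are groups of variables. We observe $n$ pairs $(X^{(i)},y^{(i)})$ and collect the labels in $\mathbf y\in\mathbb R^n$. Let $G_j\in\mathbb R^{n\times d}$ have rows $(x_j^{(i)}-\bar x^{(i)})^\top$, and let $G=[G_1,\dots,G_D]$. Thus $\sum_jG_j=0$.

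**One-layer self-attention transformer.** We use the positional encodings of Zhang et al. (2025), namely $p_j=(\sin\frac{\pi jl}{D+1})_{l\in[D]}$. They are orthogonal, with $\|p_j\|^2=(D+1)/2$. The tokens are $z_j=[(x_j-\bar x)^\top,p_j^\top]^\top$, and $Z=[z_1,\dots,z_D]$. With $\mathcal S$ denoting the softmax, the model is
$$f(X)=\frac1D\sum_{h=1}^H\sum_{j=1}^D\mathbf v_h^\top Z\,\mathcal S(Z^\top\mathbf W_hz_j),\qquad \mathbf v_h\in\mathbb R^{d+D},\quad \mathbf W_h\in\mathbb R^{(d+D)\times(d+D)}.$$

**Loss function and training algorithm.** Fix $M\ge1$. The loss $\ell(f,y)$ is twice continuously differentiable in $f$, attains its minimum value $0$ at $f=y$, and satisfies
$$M^{-1}\le\partial_f^2\ell\le M,\qquad \ell(-f,-y)=\ell(f,y).$$
The squared loss qualifies. So does cross-entropy with a quadratic penalty on the output logit, after rescaling the labels and subtracting a constant. Each example is used together with its negative:
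$$\mathcal L=\frac1{2n}\sum_{i=1}^n\Big[\ell\big(f(X^{(i)}),y^{(i)}\big)+\ell\big(f(-X^{(i)}),-y^{(i)}\big)\Big].$$
All parameters are updated simultaneously by gradient descent on $\mathcal L$ with step size $\eta$.

Let $\mathcal U=\{u_1,\dots,u_H\}$ be a set of unit vectors that spans $\mathbb R^d$ and is closed under negation. The $2d$ signed coordinate vectors are one choice. We initialize
$$\mathbf W_h^{(0)}=0,\qquad \mathbf v_h^{(0)}=[\alpha u_h^\top,0^\top]^\top,\qquad\text{and define}\qquad \lambda=\frac{\alpha H}{n}>0 .$$

**Peaks and background.** By Lemma 5.1, each iterate has $\mathbf v_h=[v_h^\top,0^\top]^\top$, and all queries of head $h$ use the same attention weights $s_{h1},\dots,s_{hD}$, whatever the input. Call $(h,j)$ a *peak* if $s_{hj}\ge2/D$, and let $\mathcal P$ be the set of peaks. Then
$$f(X)=\sum_j\langle\beta_j+\gamma_j,\,x_j-\bar x\rangle,\qquad \beta_j=\sum_{h:(h,j)\in\mathcal P}s_{hj}v_h,\qquad \gamma_j=\sum_{h:(h,j)\notin\mathcal P}s_{hj}v_h .$$
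We call $\beta$ the peak coefficients and $\gamma$ the background.

**The preconditioned Lasso.** The directions in $\mathcal U$ define an atomic norm (Chandrasekaran et al., 2012) and its dual:
$$\|w\|_{\mathcal U}=\min\Big\{\sum_hb_h:\ w=\sum_hb_hu_h,\ b_h\ge0\Big\},\qquad \|w\|_*=\max_h\langle u_h,w\rangle .$$
Signed coordinate vectors give the $\ell_1$ norm. As $\mathcal U$ fills the sphere, the norm tends to the Euclidean norm used by the group Lasso (Yuan and Lin, 2006). Define
$$Q=\frac1H\sum_hu_hu_h^\top,\qquad K=\frac1D\sum_jG_jQG_j^\top\in\mathbb R^{n\times n},$$
$$\mathcal J(\beta)=\frac1{2n}\big\|K^{-1/2}(\mathbf y-G\beta)\big\|^2+\lambda\sum_j\|\beta_j\|_{\mathcal U}.$$
For signed coordinate vectors, $K$ is the Gram matrix $GG^\top/(dD)$. Let $\hat\beta$ minimize $\mathcal J$, and put
$$\hat\theta=\frac{K^{-1}(\mathbf y-G\hat\beta)}{n\lambda},\qquad \hat\zeta_j=G_j^\top\hat\theta,\qquad \hat\gamma_j=\frac{n\lambda}{D}Q\hat\zeta_j .$$
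These quantities are the same for every minimizer. Optimality means that $\hat\zeta_j$ is a subgradient of $\|\cdot\|_{\mathcal U}$ at $\hat\beta_j$. Hence each *slack* $1-\langle u_h,\hat\zeta_j\rangle$ is nonnegative, and it vanishes if $u_h$ appears in a minimal representation of $\hat\beta_j$. The vector $\hat\gamma$ minimizes $\sum_j\gamma_j^\top Q^{-1}\gamma_j$ subject to $G\gamma=\mathbf y-G\hat\beta$.

**Definition 3.1 (Regular sample).** A sample is $M$-regular if the following hold.

1. $\|\mathbf y\|\le M\sqrt n$, and $\|G_j\|\le M\sqrt n$ for all $j$.
2. $K\succeq M^{-1}I_n$.
3. For every $\theta\in\mathbb R^n$,
$$\frac1D\sum_j\min\{\|G_j^\top\theta\|^4,1\}\le M\Big(\|\theta\|_K^4+\frac nD\|\theta\|_K^2\Big).$$

The third condition is a truncated fourth-moment bound across groups. No incoherence is required. Individual groups may coincide, and the condition number of $K$ may be of order $n$.

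**Theorem 3.2.** *There are constants $c,C$ such that the following holds. Suppose that the sample is $M$-regular and that*
$$\lambda\le1,\qquad \epsilon:=\Big(\frac1{n\lambda^5}+\frac n{D\lambda^2}\Big)^{1/2}\le c,\qquad 0<\eta\le\frac c{Dn^2}.$$
*Let $T^*=C\log n/(\eta n\lambda^2)$. Then for every $t\ge T^*$:*

1. *The training loss converges to zero:* $\mathcal L^{(t)}\le C\exp(-c\eta n\lambda^2t)$.
2. *The peaks solve the preconditioned Lasso:*
$$\mathcal J(\beta^{(t)})\le\min\mathcal J+C\lambda^2\epsilon^2 .$$
3. *The attention map is given by the slacks:*
$$\max_{h,j}\bigg|\frac1{Ds_{hj}^{(t)}}-\big(1-\langle u_h,\hat\zeta_j\rangle\big)\bigg|\le C\epsilon .$$
4. *The background is the minimum-norm interpolant of the Lasso residual:*
$$\|\gamma^{(t)}-\hat\gamma\|\le C\lambda\epsilon\sqrt{n/D}.$$

Neither the Lasso penalty nor the matrix $K^{-1/2}$ appears in the training objective. Both come from the softmax. A group whose slacks are bounded away from zero keeps attention of order $1/D$, so its weight can grow beyond that order only when a Lasso constraint is nearly tight. Meanwhile, small changes to the remaining weights act together as a kernel method with Gram matrix $K$. The price of leaving a residual to this background is its squared $K^{-1}$-norm. Patterns shared by many groups are therefore cheap to leave to the background, and they do not create peaks.

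Zhou and Ge (2023) obtain a sparse part and an interpolating part by building two components into the model, and they bound its test error on nearly isotropic designs. Here both parts arise within the same attention weights. Theorem 3.2 also identifies the estimator when $K$ is far from a multiple of the identity, which is the case that matters in the next section.

## 4 Correlated groups and hidden confounders

We now apply Theorem 3.2 to random data with two kinds of dependence. One is carried by latent factors that affect many groups. The other is described by a well-conditioned covariance matrix.

**Definition 4.1 (Groups with latent factors).** The examples are independent copies of $(X,y)$, generated as follows.

1. $x_j=L_j\phi+\xi_j$, where $\phi\sim N(0,I_k)$ and $\xi=(\xi_1,\dots,\xi_D)\sim N(0,\Psi)$ are independent and unobserved. Here $0\le k\le M$ and $M^{-1}I\preceq\Psi\preceq MI$.
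2. The loadings $L_j\in\mathbb R^{d\times k}$ satisfy $\|L_j\|\le M$ and $D^{-1}\sum_j(L_j-\bar L)^\top(L_j-\bar L)\succeq M^{-1}I_k$.
3. The label has sub-Gaussian norm at most $M$. Its joint distribution with $(\phi,\xi)$ is otherwise arbitrary.

Define
$$\beta^*=\Psi^{-1}\mathbb E[y\xi],\qquad \mu=\mathbb E[y\phi],\qquad S=\mathrm{supp}(\beta^*).$$
The best linear predictor of $y$ from $(X,\phi)$ is $\langle\beta^*,\xi\rangle+\langle\mu,\phi\rangle$. Thus $\beta^*$ is the regression coefficient of $X$ after adjustment for the hidden factors.

Suppose that $y$ is any function of $\sum_j\langle w_j,x_j\rangle$, of $\phi$ and of independent noise. Since $\mathbb E[\xi\mid\langle w,\xi\rangle]$ is parallel to $\Psi w$, the vector $\beta^*$ is then a multiple of $w$ (Brillinger, 1982). The data model of Zhang et al. (2025) is the case $k=0$, $\Psi=\sigma_x^2I$ and $y=\mathrm{sign}\langle w_{j^*},x_{j^*}\rangle$.

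**An oracle that observes the factors.** Let $\psi=D^{-1}\sum_j\mathbb E\|\xi_j-\bar\xi\|_Q^2$, which lies in $[1/(2M),M]$. An oracle with access to $\phi$ and infinitely many examples could compute the population Lasso
$$\beta^\circ=\arg\min_\beta\Big\{\frac1{2\psi}\|\beta-\beta^*\|_\Psi^2+\lambda\sum_j\|\beta_j\|_{\mathcal U}\Big\},\qquad \zeta^\circ=\frac{\Psi(\beta^*-\beta^\circ)}{\psi\lambda}.$$
These formulas involve neither the loadings nor $\mu$.

**Theorem 4.2.** *There are constants $c,C$ such that the following holds. Let the data follow Definition 4.1, and suppose that*
$$\lambda\le1,\qquad \delta:=\epsilon+\sqrt{\frac{\log D}{n\lambda^2}}\le c,\qquad 0<\eta\le\frac c{Dn^2}.$$
*With probability at least $1-1/D$, for every $t\ge T^*=C\log n/(\eta n\lambda^2)$:*

1. *The attention map matches the oracle's slacks:*
$$\max_{h,j}\bigg|\frac1{Ds^{(t)}_{hj}}-\big(1-\langle u_h,\zeta_j^\circ\rangle\big)\bigg|\le C\delta .$$
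2. *At most $C\lambda^{-2}$ groups carry a peak, and* $\|\beta^{(t)}-\beta^\circ\|\le C\lambda\delta$.
3. *On a new example, the transformer reproduces the oracle's prediction:*
$$\mathbb E\big[(f^{(t)}(X)-\langle\beta^\circ,\xi\rangle-\langle\mu,\phi\rangle)^2\big]\le C\lambda^2\delta^2 .$$

Comparing the oracle's objective at $\beta^\circ$ and at $\beta^*$ gives $\|\beta^\circ-\beta^*\|\le C\lambda\sqrt{|S|}$. So although the transformer interpolates the training labels, its squared prediction error exceeds that of the best linear predictor from $(X,\phi)$ by $O((|S|+\delta^2)\lambda^2)$.

**Exact selection.** We read the selected groups directly from the attention map:
$$\hat S=\Big\{j:\ \max_hs^{(t)}_{hj}\ge(nD)^{-1/2}\Big\}.$$

To treat a general $\Psi$, suppose that $\|\cdot\|_{\mathcal U}$ has a gradient $q_j$ at $\beta_j^*$ for each $j\in S$. Define the irrepresentable constant
$$\mathrm{IC}=\max_{j\notin S}\big\|\Psi_{jS}\Psi_{SS}^{-1}q_S\big\|_* .$$
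We say that the *signal condition* holds if, for each $j\in S$, the norm $\|\cdot\|_{\mathcal U}$ is linear on the ball around $\beta_j^*$ of radius $\lambda(1+\psi\|(\Psi_{SS}^{-1}q_S)_j\|)$. For $d=1$ we have $q_j=\mathrm{sign}(\beta_j^*)$, and this is the usual lower bound on $|\beta_j^*|$.

**Corollary 4.3.** *Let $\kappa\in(0,1]$, and assume the conditions of Theorem 4.2 with $\delta\le c\kappa$ for a sufficiently small $c$. On the event of that theorem, for every $t\ge T^*$:*

1. *If $\Psi$ is block diagonal and $\min_{j\in S}\|\beta_j^*\|\ge C\lambda$, then $\hat S=S$.*
2. *If the signal condition holds and $\mathrm{IC}\le1-\kappa$, then $\hat S=S$.*
3. *If the signal condition holds and $\mathrm{IC}\ge1+\kappa$, then $\hat S$ contains a group outside $S$.*

*In the first two cases, each relevant group has weight at least $1/(4n)$ in some head, and each irrelevant group has weight at most $2/(\kappa D)$ in every head.*

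The requirement $n\gtrsim\lambda^{-2}\log D$ cannot be improved. Take independent standard Gaussian variables and $y=2\lambda x_j+N(0,1)$. The samples for two choices of $j$ have Kullback–Leibler divergence $4n\lambda^2$, so Fano's inequality imposes this requirement on every method.

The following examples have $d=1$, two heads and the squared loss. In each, $\lambda$ is a small constant and $\log D\ll n\ll D$.

**A hidden confounder.** Take $k=1$, $\Psi=I$, $L_1=0$, $L_j=(-1)^j$ for $j\ge2$, and $y=\mathrm{sign}(x_1+2\phi)$. Then $S=\{1\}$, although every other variable is more strongly correlated with the label than $x_1$. By Corollary 4.3, the transformer selects exactly $\{1\}$.

With probability tending to one, the ordinary Lasso has this support at no penalty level. To see this, let $b=\mathbb E[yx_1]>0$. A solution with support $\{1\}$ has a bounded coefficient and penalty level at most $b+o(1)$. The empirical covariance of its residual with $x_2$ is $2b+o(1)$, which violates the optimality conditions.

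**Correlation without confounding.** Change the first three loadings to $1,1,2$, and let $y=x_1+x_2+N(0,1)$. The irrepresentable constant of the full covariance is $4/3$, so the ordinary Lasso is not sign consistent (Zhao and Yu, 2006). Here $\mathrm{IC}=0$, and the transformer selects exactly $\{1,2\}$.

**A failure.** Keep this label, take $k=0$, and let $\Psi$ be the identity except for correlations of $0.6$ between $x_3$ and each of $x_1,x_2$. Then $\mathrm{IC}=1.2$, and the transformer selects a false variable however long it is trained.

## 5 Proof sketch

The proof of Theorem 3.2 rests on three lemmas, which are proved in Appendix B. We state them and then derive the theorem in full.

Put $\nu=1/(\sqrt n\lambda)$ and $\epsilon_0=\epsilon/\sqrt n$. The hypotheses give
$$n^{-1/2}\le\nu\le\epsilon,\qquad \sqrt n\nu^3\le\epsilon^2,\qquad \epsilon_0^2=\sqrt n\nu^5+\frac nD\nu^2\ge\nu^4,\qquad \alpha H=n\lambda=\frac{\sqrt n}\nu. \tag{1}$$
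Regularity and $Q\succ0$ give, for all $w\in\mathbb R^n$,
$$\|w\|\le C\|w\|_K,\qquad \max_j\|G_j^\top w\|\le C\sqrt n\|w\|_K,\qquad \frac1D\sum_j\|G_j^\top w\|^2\le C\|w\|_K^2. \tag{2}$$
Let $\hat{\mathbf y}$ be the vector of fitted values, and let $r_i=-\partial_f\ell(\hat{\mathbf y}_i,y^{(i)})$. We omit the iteration index when it is clear, and $\Delta$ denotes the change in one step.

**Reduction to positional logits.** Centering and sign symmetry keep every attention block that involves token content at zero. This is a finite-sample counterpart of the symmetry argument of Zhang et al. (2025).

**Lemma 5.1.** *At every iteration, $\mathbf v_h=[v_h^\top,0^\top]^\top$ and all queries of head $h$ have the same input-independent logits $a_h\in\mathbb R^D$. Let $s_h=\mathcal S(a_h)$, $A_h=\sum_js_{hj}G_j$ and $\rho=(D+1)^2/(4D)$. Then $\hat{\mathbf y}=\sum_hA_hv_h$, $\sum_ja_{hj}=0$, and*
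$$\Delta v_h=-\eta\nabla_{v_h}\mathcal L=\frac\eta nA_h^\top r,\qquad \Delta a_{hj}=-\eta\rho\,\partial_{a_{hj}}\mathcal L=\frac{\eta\rho}ns_{hj}\,r^\top(G_j-A_h)v_h .$$

**One dual vector controls all heads.** Define
$$\tau_{hj}=1-\frac1{Ds_{hj}}<1,\qquad \theta^{(t)}=\frac{\eta\rho\alpha}{nD}\sum_{i<t}r^{(i)},\qquad \sigma_{hj}=\langle u_h,G_j^\top\theta\rangle .$$
The factor $s_{hj}$ in the update of $a_{hj}$ cancels, to first order, in the update of $e^{-a_{hj}}$. This suggests that $\tau_{hj}\approx\sigma_{hj}$. The obstacle is that each head has its own normalizer and therefore moves at its own speed. We control these speeds through
$$m_h=\frac1D\sum_j\frac{\tau_{hj}^2}{1-\tau_{hj}} .$$
Peaks are the pairs with $\tau_{hj}\ge1/2$, so $m_h$ also bounds their total weight:
$$\sum_{j:(h,j)\in\mathcal P}s_{hj}\le4m_h . \tag{3}$$

**Lemma 5.2.** *Under the conditions of Theorem 3.2, every iteration satisfies $\mathcal L^{(t)}\le C\exp(-c\eta n\lambda^2t)$ and*
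$$\|\theta\|_K\le C\nu,\qquad \|v_h-\alpha u_h\|\le C\nu^2,\qquad m_h\le C\nu^2,\qquad \tau_{hj}\ge-2,$$
$$\max_{h,j}|\tau_{hj}-\sigma_{hj}|\le C\sqrt n\nu^3,\qquad \mathrm{rms}(\tau-\sigma)\le C\nu^2 .$$

**The background is linear in the dual vector.** We have $Ds_{hj}=1/(1-\tau_{hj})$, and most $\tau_{hj}$ are small. The next lemma makes the resulting linearization precise.

**Lemma 5.3.** *Let $g_{hj}=Ds_{hj}\mathbf 1\{(h,j)\notin\mathcal P\}-1-\sigma_{hj}$. Under the conditions of Theorem 3.2, every iteration satisfies $\mathrm{rms}(g)\le C\epsilon_0$ and $|\mathcal P|\le CD\epsilon_0^2$.*

*Proof of Theorem 3.2.* The first conclusion is part of Lemma 5.2. Choose the constant in $T^*$ so that $\mathcal L^{(t)}\le1/n$ for $t\ge T^*$. Then $\|\mathbf y-\hat{\mathbf y}\|\le C$.

Put $b_{hj}=\alpha s_{hj}\mathbf 1\{(h,j)\in\mathcal P\}$ and $\beta_j'=\sum_hb_{hj}u_h$. By definition, $\alpha s_{hj}=b_{hj}+\frac\alpha D(1+\sigma_{hj}+g_{hj})$. Substitute this into $\hat{\mathbf y}=\sum_hA_hv_h$ and use $\sum_jG_j=0$ to obtain
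$$\mathbf y=G\beta'+n\lambda K\theta+R, \tag{4}$$
where
$$R=(\mathbf y-\hat{\mathbf y})+\frac\alpha D\sum_{h,j}g_{hj}G_ju_h+\sum_hA_h(v_h-\alpha u_h).$$
By Cauchy–Schwarz, the inner product of the middle term with any $w$ is at most $n\lambda\,\mathrm{rms}(g)\|w\|_K$. The other two terms have Euclidean norms at most $C$ and $C\sqrt n\nu^2$. Since $n\lambda\epsilon_0\ge\sqrt n\nu\ge1$, we get
$$\|R\|_{K^{-1}}\le Cn\lambda\epsilon_0 .$$

Take minimal representations $\hat\beta_j=\sum_h\hat b_{hj}u_h$, and let $\hat\sigma_{hj}=\langle u_h,\hat\zeta_j\rangle$. Then $\hat\sigma_{hj}\le1$, with equality when $\hat b_{hj}>0$. Subtracting $\mathbf y=G\hat\beta+n\lambda K\hat\theta$ from (4) gives
$$n\lambda K(\theta-\hat\theta)=G(\hat\beta-\beta')-R . \tag{5}$$
Take the inner product with $\theta-\hat\theta$ and rearrange:
$$n\lambda\|\theta-\hat\theta\|_K^2+\sum_{h,j}b_{hj}(1-\hat\sigma_{hj})=\sum_{h,j}\hat b_{hj}(\sigma_{hj}-1)+\sum_{h,j}b_{hj}(1-\sigma_{hj})-R^\top(\theta-\hat\theta). \tag{6}$$

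We next bound the two sums on the right. From $\mathcal J(\hat\beta)\le\mathcal J(0)\le C$ we get $\sum\hat b_{hj}\le C/\lambda=Cn\lambda\nu^2$. From (3) and Lemma 5.2 we get $\sum b_{hj}\le Cn\lambda\nu^2$. Replacing $\sigma$ by $\tau$ in these two sums therefore costs at most $Cn\lambda\sqrt n\nu^5\le Cn\lambda\epsilon_0^2$. After the replacement, the first sum is nonpositive, and the second equals $\alpha|\mathcal P|/D\le Cn\lambda\epsilon_0^2$.

The right side of (6) is thus at most $Cn\lambda(\epsilon_0^2+\epsilon_0\|\theta-\hat\theta\|_K)$. Both terms on the left are nonnegative, so
$$\|\theta-\hat\theta\|_K\le C\epsilon_0,\qquad \sum_{h,j}b_{hj}(1-\hat\sigma_{hj})\le Cn\lambda\epsilon_0^2 . \tag{7}$$

For the second conclusion, expanding the square and using the optimality of $\hat\beta$ gives
$$\mathcal J(\beta)-\mathcal J(\hat\beta)=\frac1{2n}\|G(\beta-\hat\beta)\|_{K^{-1}}^2+\lambda\sum_j\big(\|\beta_j\|_{\mathcal U}-\langle\hat\zeta_j,\beta_j\rangle\big). \tag{8}$$
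Every term on the right is nonnegative. At $\beta'$, equations (5) and (7) bound the first norm by $Cn\lambda\epsilon_0$ and the sum by $Cn\lambda\epsilon_0^2$. The same bounds hold at $\beta^{(t)}$ by (1), because $\sum_j\|\beta_j^{(t)}-\beta_j'\|\le C\nu^2$. So (8) is at most $Cn\lambda^2\epsilon_0^2=C\lambda^2\epsilon^2$.

For the third conclusion, Lemma 5.2, (2) and (7) give
$$|\tau_{hj}-\hat\sigma_{hj}|\le C\sqrt n\nu^3+C\sqrt n\epsilon_0\le C\epsilon .$$

For the fourth, $\sum_hu_h=0$ implies
$$\gamma_j-\hat\gamma_j=\frac\alpha D\sum_h(\sigma_{hj}-\hat\sigma_{hj}+g_{hj})u_h+O(\nu^2/D).$$
Since $\mathrm{rms}(\sigma-\hat\sigma)=\|\theta-\hat\theta\|_K$, we obtain $\|\gamma-\hat\gamma\|\le Cn\lambda\epsilon_0/\sqrt D=C\lambda\epsilon\sqrt{n/D}$. ∎

## 6 Conclusions and limitations

We identified the variable selection procedure that gradient descent produces in a one-layer transformer with many tokens and large initial value vectors. It is a Lasso preconditioned by the Gram matrix of the data. As a result, attention is not misled by factors shared across many groups, even when they also drive the label. Against the remaining correlation, it has the same boundary between success and failure as the Lasso.

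The results have several limits.

- The value vectors move very little in this regime, and the content blocks of attention stay at zero by symmetry. The theorem does not describe small initial values, content-dependent attention, or cross-entropy without a logit penalty.
- We do not claim that the term $\lambda^{-5}$ is necessary, and we have not tracked the dependence on $d$ and $H$. Selection needs only $2d$ heads, but approximating the Euclidean group norm closely needs exponentially many.
- The selected set is the support of an adjusted linear coefficient, so a group whose effect has no linear component is missed.
- The failure in Corollary 4.3 concerns the existence of false peaks. When the signals greatly exceed $\lambda\sqrt{|S|}$, Theorem 4.2 shows that the $|S|$ largest peak coefficients are still the right ones.

A natural next question is whether a similar adjustment survives when attention is followed by a nonlinear network.

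## Appendix A. Detailed comparison with Zhang et al. (2025)

Zhang et al. (2025) consider one head, zero initial values, a constant step size and the population cross-entropy loss. Their attention concentrates on the relevant group after two steps. Independence enters at the first step, where the terms $\mathbb E[yx_j]$ for irrelevant groups vanish. In the first example of Section 4, each of these terms is twice as large in magnitude as the relevant one.

We keep their tokenization by groups, their positional encodings and their use of one learning rate for all parameters. We add heads, center the tokens, average over queries, include negated examples, and use a small step size with large initial values. Our theorems therefore cover their data model under a different training regime. They also cover finite samples, several relevant groups, label noise, correlation and confounding.

Large values are unavoidable if attention is to interpolate noisy labels without false peaks. Suppose that parameters of the form in Lemma 5.1 fit $\mathbf y$ exactly, with $s_{hj}\le C/D$ for all $j\notin S$. The coefficients outside $S$ then have Euclidean norm at most $C\sum_h\|v_h\|/\sqrt D$. In the notation of Appendix C, the bound $\|\Xi\|\le C\sqrt D$ gives
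$$\mathrm{dist}\big(\mathbf y,\ \mathrm{range}[\Phi,G_S]\big)\le C\sum_h\|v_h\| .$$
The left side is of order $\sqrt n$ when the labels contain independent Gaussian noise of constant variance and $|S|\ll n$.

## Appendix B. Proofs in Section 5

### B.1 Proof of Lemma 5.1

Assume inductively that only the position–position block of $\mathbf W_h$ can be nonzero, that all queries have logits $a_h$, and that the positional part of $\mathbf v_h$ is zero. Then $f$ is odd in $X$. Differentiation gives
$$\nabla_{\mathbf v_h}f=Zs_h,\qquad \nabla_{\mathbf W_h}f=\Big(\sum_jd_{hj}z_j\Big)\bar z^\top,\qquad d_{hj}=s_{hj}\Big\langle v_h,\ x_j-\sum_ls_{hl}x_l\Big\rangle .$$
Because $\bar z=[0^\top,\bar p^\top]^\top$, the two blocks that involve query content have zero gradient.

The block that involves key content and query position is even in $X$, and so is the positional part of $Zs_h$. The loss derivative changes sign between $(X,y)$ and $(-X,-y)$, so these contributions cancel in $\mathcal L$. The remaining derivatives of $f$ are odd in $X$, so the two copies of an example contribute equally to them.

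Finally, $d_{hj}=\partial f/\partial a_{hj}$, $\|p_j\|^2=(D+1)/2$, and $\langle\bar p,p_l\rangle=(D+1)/(2D)$ for every $l$. The logit of key $j$ therefore changes by $-\eta\rho\,\partial_{a_{hj}}\mathcal L$ for every query $l$. This closes the induction and gives the stated updates. The sum of the logits stays zero because $\sum_jd_{hj}=0$. ∎

### B.2 Proof of Lemma 5.2

Let $\omega_h=D^{-1}\sum_je^{a_{hj}}$, so that $1-\tau_{hj}=\omega_he^{-a_{hj}}$. The identity $\tau^2/(1-\tau)=1/(1-\tau)-1-\tau$ and the definition of $\tau$ give
$$\frac1D\sum_j\tau_{hj}=-m_h,\qquad \sum_js_{hj}\tau_{hj}=0 . \tag{9}$$
Hence $1+m_h=\omega_h\cdot D^{-1}\sum_je^{-a_{hj}}$. The logits sum to zero, so both factors are at least one by Jensen's inequality. Thus
$$1\le\omega_h\le1+m_h . \tag{10}$$

We prove by induction that, for all $h$ and $j$,
$$\|v_h-\alpha u_h\|\le1,\qquad \tau_{hj}\ge-2,\qquad m_h\le C_1\nu^2 . \tag{11}$$
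In this proof, $C$ and $C_0$ do not depend on $C_1$, while $C'$ may. We fix $C_1$ in Step 4 and then take the constant $c$ in the hypotheses small enough. In particular, $\alpha\ge1/(Hc)$ is as large as needed.

The bounds (11) hold initially, when $\hat{\mathbf y}=0$ and $\mathcal L^{(0)}\le C$. Assume that they hold at all iterations $i\le t$.

**Step 1: descent.** Consider the convex set on which $\|v_h\|\le3\alpha$ for all $h$. The first two directional derivatives of the softmax along a unit vector are bounded in $\ell_1$ by absolute constants. So $\hat{\mathbf y}$ and its first two directional derivatives in $(v,a)$ have norm at most $C\alpha\sqrt n$ on this set. The gradient and Hessian of $\mathcal L$ are therefore bounded there by $C\alpha^2$.

We have $\alpha\le n$ and $\eta\le\eta\rho\le c/n^2$. Each step $i\le t$ thus stays in the set, and Taylor's theorem gives
$$\mathcal L^{(i+1)}\le\mathcal L^{(i)}-\frac{\eta\rho}2\|\nabla_a\mathcal L^{(i)}\|^2 . \tag{12}$$
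Summing over $i$ yields
$$\sum_{i\le t}\|\Delta a^{(i)}\|^2\le2\eta\rho\,\mathcal L^{(0)}\le n^{-2}\le\nu^4 . \tag{13}$$

**Step 2: the length of the dual path.** By (11), $s_{hj}\ge1/(3D)$. Since $\sum_jG_j=0$, we have $\sum_j(r^\top(G_j-A_h)v_h)^2\ge\sum_j(r^\top G_jv_h)^2$. By (2) and (11), the array $r^\top G_jv_h$ has root mean square at least $(\alpha-C)\|r\|_K\ge\alpha\|r\|_K/2$. Therefore
$$\|\nabla_a\mathcal L\|^2\ge\frac{\alpha^2H}{36n^2D}\|r\|_K^2 .$$

Let $E_i=(n\mathcal L^{(i)})^{1/2}$. The bounds on $\partial_f^2\ell$ show that $E_i$, $\|r^{(i)}\|$ and $\|\hat{\mathbf y}^{(i)}-\mathbf y\|$ agree up to constant factors. In particular, $\|r^{(i)}\|_K\ge E_i/C$. Inequality (12) now gives
$$E_i^2-E_{i+1}^2\ge\frac{\eta\rho\alpha^2H}{72nD}\|r^{(i)}\|_K^2=\frac{n\lambda}{72}\|r^{(i)}\|_K\|\Delta\theta^{(i)}\|_K .$$
As $\rho\ge D/4$, this proves $\mathcal L^{(i+1)}\le(1-\eta n\lambda^2/C)\mathcal L^{(i)}$.

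The left side is at most $2E_i(E_i-E_{i+1})$, so we also get $\|\Delta\theta^{(i)}\|_K\le C(E_i-E_{i+1})/(n\lambda)$. Since $E_0\le C\sqrt n$,
$$\sum_{i\le t}\|\Delta\theta^{(i)}\|_K\le C\nu . \tag{14}$$
Moreover, $\|\Delta v_h\|\le\eta M\|r\|/\sqrt n\le C\nu\|\Delta\theta\|_K$. Hence
$$\|v_h^{(i)}-\alpha u_h\|\le C\nu^2\le1\qquad\text{for }i\le t+1 . \tag{15}$$

**Step 3: comparison of $\tau$ and $\sigma$.** By Lemma 5.1 and the identity $s_{hj}e^{-a_{hj}}=1/(D\omega_h)$,
$$\Delta\big(e^{-a_{hj}}\big)=-\frac{\Delta\theta^\top(G_j-A_h)v_h}{\alpha\omega_h}+\chi_{hj},\qquad \chi_{hj}=e^{-a_{hj}}\big(e^{-\Delta a_{hj}}-1+\Delta a_{hj}\big).$$
By (10) and (11), $e^{-a_{hj}}\le3$ at iterations $i\le t$. So (13) gives $0\le\sum_{i\le t}\chi_{hj}^{(i)}\le3\nu^4$. Also, (10), (11) and (13) give $1\le\omega_h^{(i)}\le1+C'\nu^2\le2$ for $i\le t+1$.

Sum the last display over $i\le t$, subtract its average over $j$, and multiply by $-\omega_h^{(t+1)}$. The terms containing $A_h$ cancel. By (9), the quantity $e_{hj}:=\tau_{hj}+m_h-\sigma_{hj}$ at iteration $t+1$ equals
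$$e_{hj}=\sum_{i\le t}\bigg\langle G_j^\top\Delta\theta^{(i)},\ \frac{\omega_h^{(t+1)}v_h^{(i)}}{\omega_h^{(i)}\alpha}-u_h\bigg\rangle+O(\nu^4).$$
The second vector in each inner product has norm at most $C'\nu^2$. The triangle inequality, (2) and (14) then give
$$\max_{h,j}|e_{hj}|\le C'\sqrt n\nu^3\le C'\epsilon^2,\qquad \mathrm{rms}(e)\le C'\nu^3 . \tag{16}$$

**Step 4: closing the induction.** All quantities are now at iteration $t+1$. By (9), $m_h=\sum_js_{hj}(\sigma_{hj}+e_{hj})$.

The loss has not increased, so $\|\hat{\mathbf y}\|\le C\sqrt n$. Using (14) and (15),
$$\sum_{h,j}s_{hj}\sigma_{hj}=\frac1\alpha\theta^\top\Big(\hat{\mathbf y}-\sum_hA_h(v_h-\alpha u_h)\Big)\le\frac{C\nu\sqrt n}{\alpha}\le C_0\nu^2 .$$
For the error term, separate the peaks from the other pairs and use (3) and (16):
$$\sum_{h,j}s_{hj}|e_{hj}|\le2H\,\mathrm{rms}(e)+4\max_{h,j}|e_{hj}|\sum_hm_h\le\nu^2+\frac12\sum_hm_h .$$
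Thus $\sum_hm_h\le2(C_0+1)\nu^2$, and we set $C_1=2(C_0+1)$.

Let $h'$ be the head with $u_{h'}=-u_h$. Then $\sigma_{hj}+\sigma_{h'j}=0$, so
$$\tau_{hj}+\tau_{h'j}=e_{hj}+e_{h'j}-m_h-m_{h'}\ge-1 .$$
Since $\tau_{h'j}<1$, we get $\tau_{hj}\ge-2$. This proves (11) at iteration $t+1$.

The remaining claims follow from (14), (15) and (16), together with $\tau_{hj}-\sigma_{hj}=e_{hj}-m_h$ and $\nu^2\le\sqrt n\nu^3$. ∎

### B.3 Proof of Lemma 5.3

Fix a pair $(h,j)$ and drop the indices. We have $|\tau|\le2$, and either $|\sigma|\ge|\tau|/2$ or $|\tau-\sigma|\ge|\tau|/2$. Therefore
$$\tau^4\le16\min\{\sigma^4,1\}+16(\tau-\sigma)^2 .$$
Average over all pairs, and apply Lemma 5.2 and the third regularity condition:
$$\frac1{HD}\sum_{h,j}\tau_{hj}^4\le C\Big(\nu^4+\frac nD\nu^2\Big)\le C\epsilon_0^2 .$$
Each peak has $\tau\ge1/2$, which gives the bound on $|\mathcal P|$.

Off the peaks, $g=(\tau-\sigma)+\tau^2/(1-\tau)$. On the peaks, $g=(\tau-\sigma)-1-\tau$. In both cases $|g|\le|\tau-\sigma|+8\tau^2$, so $\mathrm{rms}(g)\le C\epsilon_0$. ∎

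## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

### C.1 Proof of Theorem 4.2

We repeatedly use
$$\sqrt{n/D}\le\lambda\delta,\qquad \sqrt{(\lambda^{-2}+\log D)/n}\le\lambda\delta . \tag{17}$$

**Step 1: the oracle.** Comparing the oracle's objective at $\beta^\circ$ and at $0$ gives
$$\|\beta^\circ-\beta^*\|_\Psi^2\le\|\beta^*\|_\Psi^2\le\mathbb Ey^2\le C .$$
Hence $\|\beta^\circ\|\le C$ and $\|\zeta^\circ\|\le C/\lambda$. Each $\zeta_j^\circ$ is a subgradient of $\|\cdot\|_{\mathcal U}$ at $\beta_j^\circ$. So the deterministic set
$$\mathcal A=\{j:\|\zeta_j^\circ\|_*\ge1/4\}$$
contains the support of $\beta^\circ$ and has at most $C\lambda^{-2}$ elements.

Call a unit vector $w\in\mathbb R^{dD}$ *admissible* if it is supported on $\mathcal A$ or on a single group. Then $\sum_j\|w_j\|\le C/\lambda$, and the same bound holds for $\beta^\circ$.

The residual $r^\circ=y-\langle\mu,\phi\rangle-\langle\beta^\circ,\xi\rangle$ has sub-Gaussian norm at most $C$. It satisfies $\mathbb E[r^\circ\phi]=0$ and $\mathbb E[r^\circ\xi]=\psi\lambda\zeta^\circ$.

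**Step 2: the Gram matrix.** Let $\Phi$, $\Xi=[\Xi_1,\dots,\Xi_D]$ and $\mathbf r^\circ$ collect the sample values of $\phi$, $\xi$ and $r^\circ$ as rows. Write $\tilde L_j=L_j-\bar L$ and $\tilde\Xi_j=\Xi_j-\bar\Xi$. Then $G_j=\Phi\tilde L_j^\top+\tilde\Xi_j$ and
$$K=\Phi\Lambda\Phi^\top+\Phi F^\top+F\Phi^\top+N,$$
where
$$\Lambda=\frac1D\sum_j\tilde L_j^\top Q\tilde L_j,\qquad F=\frac1D\sum_j\Xi_jQ\tilde L_j,\qquad N=\frac1D\sum_j\tilde\Xi_jQ\tilde\Xi_j^\top .$$

From now on we work on the event of Lemma D.1. Let $K_0=\Phi\Lambda\Phi^\top+\psi I$. Since $\Lambda\succeq I/C$, every $\theta$ satisfies
$$|\theta^\top(K-K_0)\theta|\le C\lambda\delta\big(\|\Phi^\top\theta\|\|\theta\|+\|\theta\|^2\big)\le C\lambda\delta\,\theta^\top K_0\theta .$$
Let $\Pi$ be the orthogonal projection onto the range of $\Phi$. The matrix $K_0$ is at least $n/C$ on that range and equals $\psi I$ on its complement. It follows that
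$$\|\theta\|+\|\Phi^\top\theta\|\le C\|\theta\|_K,\qquad K^{-1}\succeq\frac{I-\Pi}{2\psi},\qquad \Big\|K^{-1}-\frac{I-\Pi}\psi\Big\|\le C\lambda\delta . \tag{18}$$

The first two regularity conditions now hold with a constant in place of $M$. For the third, Lemma D.1(3) and (18) give $\|G_j^\top\theta\|\le a_j+b_j$ for nonnegative numbers with
$$\frac1D\sum_ja_j^4\le C\|\theta\|_K^4,\qquad \sum_jb_j^2\le Cn\|\theta\|_K^2 .$$
The condition follows from $\min\{(a+b)^4,1\}\le16a^4+4b^2$. So Theorem 3.2 applies.

**Step 3: the preconditioned Lasso is close to the oracle.** We use the primal–dual witness method (Wainwright, 2009) on the set $\mathcal A$.

By duality, the first bound in (18) gives $\|\Phi w\|_{K^{-1}}\le C\|w\|$ for $w\in\mathbb R^k$. As $\|\bar\Xi\|\le C$, we get $\|(G-\Xi)w\|_{K^{-1}}\le C\sum_j\|w_j\|$ for $w\in\mathbb R^{dD}$. By (17), for admissible $w$,
$$\|(G-\Xi)w\|_{K^{-1}}\le C\sqrt n\lambda\delta,\qquad \|\mathbf y-G\beta^\circ-\mathbf r^\circ\|_{K^{-1}}\le C\sqrt n\lambda\delta . \tag{19}$$
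Lemma D.1(1) gives $\|(I-\Pi)\Xi w\|\ge\sqrt n\|w\|/C$ for $w$ supported on $\mathcal A$. With (18) and (19), such $w$ satisfy
$$\sqrt n\|w\|/C\le\|Gw\|_{K^{-1}}\le C\sqrt n\|w\| . \tag{20}$$

Define $\zeta(\beta)=(n\lambda)^{-1}G^\top K^{-1}(\mathbf y-G\beta)$. By (18) and Lemma D.1(4),
$$\|K^{-1}\mathbf r^\circ-\mathbf r^\circ/\psi\|\le C\sqrt n\lambda\delta .$$
Combining this with (19) and Lemma D.1(4), every admissible $w$ satisfies
$$\langle w,\zeta(\beta^\circ)\rangle=\frac{(\Xi w)^\top\mathbf r^\circ}{n\psi\lambda}+O(\delta)=\langle w,\zeta^\circ\rangle+O(\delta). \tag{21}$$

Let $\check\beta$ minimize $\mathcal J$ among vectors supported on $\mathcal A$. Monotonicity of subgradients gives $\langle\check\beta-\beta^\circ,\zeta(\check\beta)-\zeta^\circ\rangle\ge0$. Hence
$$\frac1{n\lambda}\|G(\check\beta-\beta^\circ)\|_{K^{-1}}^2\le\langle\check\beta-\beta^\circ,\zeta(\beta^\circ)-\zeta^\circ\rangle\le C\delta\|\check\beta-\beta^\circ\| .$$
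By (20), $\|\check\beta-\beta^\circ\|\le C\lambda\delta$. Then (20), (21) and $\|K^{-1/2}G_j\|\le C\sqrt n$ give
$$\max_j\|\zeta_j(\check\beta)-\zeta_j^\circ\|\le C\delta .$$
In particular, $\|\zeta_j(\check\beta)\|_*<1$ outside $\mathcal A$. So $\check\beta$ minimizes $\mathcal J$ over all vectors, and we may take $\hat\beta=\check\beta$.

**Step 4: attention and peaks.** The first conclusion now follows from Theorem 3.2(3). It shows that a peak $(h,j)$ has $\langle u_h,\zeta_j^\circ\rangle\ge1/2-C\delta\ge1/4$, so every peak lies in a group of $\mathcal A$. Theorem 3.2(2), (8) and (20) then give $\|\beta^{(t)}-\hat\beta\|\le C\lambda\epsilon$. This proves the second conclusion.

**Step 5: prediction.** Write $f(X)=\langle B,\xi\rangle+\langle\hat\mu,\phi\rangle$, where
$$B_j=\beta_j+\gamma_j-\frac1D\sum_hv_h,\qquad \hat\mu=\sum_j\tilde L_j^\top(\beta_j+\gamma_j).$$
Lemma 5.2 gives $\|\sum_hv_h\|\le C\nu^2$. By Theorem 3.2(4), $B=\beta+\hat\gamma+w$ with $\|w\|\le C\lambda\delta\sqrt{n/D}$.

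From $\mathcal J(\hat\beta)\le\mathcal J(0)$ we get $\|\hat\theta\|_K\le C\nu$. By (2), $\|\hat\gamma\|\le C\sqrt{n/D}$. Thus $\|B-\beta^\circ\|\le C\lambda\delta$.

To control $\hat\mu$, compare $\hat{\mathbf y}=\Phi\hat\mu+\Xi B$ with the definition of $\mathbf r^\circ$:
$$\Phi(\hat\mu-\mu)=\Pi\big[(\hat{\mathbf y}-\mathbf y)+\mathbf r^\circ-\Xi(\beta-\beta^\circ)-\Xi w-\Xi\hat\gamma\big].$$
By $\|\hat{\mathbf y}-\mathbf y\|\le C$ and Lemma D.1, each of the first four terms contributes at most $C\sqrt n\lambda\delta$.

The last term is $\Xi\hat\gamma=n\lambda(F\Phi^\top+N)\hat\theta$. By (18), $\|\Pi\hat\theta\|\le C\|\Phi^\top\hat\theta\|/\sqrt n\le C\nu/\sqrt n$. Therefore
$$\|\Pi\Xi\hat\gamma\|\le n\lambda\big(\|F\|\|\Phi^\top\hat\theta\|+\|N-\psi I\|\|\hat\theta\|+\psi\|\Pi\hat\theta\|\big)\le Cn\lambda\nu\cdot\lambda\delta=C\sqrt n\lambda\delta .$$
Hence $\|\hat\mu-\mu\|\le C\lambda\delta$. The expectation in the third conclusion equals $\|B-\beta^\circ\|_\Psi^2+\|\hat\mu-\mu\|^2$, which completes the proof. ∎

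### C.2 Proof of Corollary 4.3

By Lemma 5.2, $\sum_h\|v_h\|\le2n\lambda$, so
$$\|\beta_j^{(t)}\|\le2n\lambda\max_hs_{hj}^{(t)} . \tag{22}$$

**Cases 1 and 2.** We first show that $\|\beta_j^\circ\|\ge\lambda$ for $j\in S$ and $\|\zeta_j^\circ\|_*\le1-\kappa$ for $j\notin S$.

In case 1, the oracle's problem separates over groups. Outside $S$ it gives $\zeta_j^\circ=0$. On $S$ it gives $\|\beta_j^\circ-\beta_j^*\|=\psi\lambda\|\Psi_{jj}^{-1}\zeta_j^\circ\|=O(\lambda)$, which suffices when the constant in the hypothesis is large enough.

For case 2, let $\beta^\dagger$ vanish outside $S$, and put
$$\beta_S^\dagger=\beta_S^*-\psi\lambda\Psi_{SS}^{-1}q_S,\qquad \zeta^\dagger=\frac{\Psi(\beta^*-\beta^\dagger)}{\psi\lambda}=\Psi_{\cdot S}\Psi_{SS}^{-1}q_S .$$
By the signal condition, the norm is linear with gradient $q_j$ on the ball of radius $\lambda$ around $\beta_j^\dagger$, for $j\in S$. The origin cannot be interior to that ball, so $\|\beta_j^\dagger\|\ge\lambda$. If $\mathrm{IC}\le1-\kappa$, the pair $(\beta^\dagger,\zeta^\dagger)$ satisfies the optimality conditions and therefore equals $(\beta^\circ,\zeta^\circ)$.

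In both cases, Theorem 4.2 gives $1/(Ds_{hj})\ge\kappa/2$ outside $S$ and $\|\beta_j^{(t)}\|\ge\lambda/2$ on $S$. With (22), these are the stated bounds on the weights. Since $\sqrt{n/D}\le c\kappa$, the threshold $(nD)^{-1/2}$ lies strictly between them, and $\hat S=S$.

**Case 3.** Let $w=\beta^\circ_{S^c}$. We claim that $\|w\|\ge c_1\kappa\lambda$ for a constant $c_1>0$.

Suppose instead that $\|w\|<c_1\kappa\lambda$ with $c_1$ small. Then $\beta_S^\dagger-\Psi_{SS}^{-1}\Psi_{SS^c}w$ is within distance $\lambda/2$ of $\beta_S^\dagger$. It therefore satisfies the optimality conditions in $\beta_S$ with $\beta_{S^c}=w$ held fixed. By strict convexity, it equals $\beta_S^\circ$. Hence
$$\|\zeta^\circ-\zeta^\dagger\|\le C\|w\|/\lambda<\kappa .$$
This is impossible, because every $\|\zeta_j^\circ\|_*$ is at most $1$ and some $\|\zeta_j^\dagger\|_*$ is at least $1+\kappa$.

Theorem 4.2 now gives $\|\beta^{(t)}_{S^c}\|\ge c_1\kappa\lambda/2$, and this vector has at most $C\lambda^{-2}$ nonzero blocks. So some $j\notin S$ has $\|\beta_j^{(t)}\|\ge\kappa\lambda^2/C$. By (22), $\max_hs_{hj}\ge\kappa\lambda/(Cn)$. This exceeds $(nD)^{-1/2}$, because $\sqrt{n/D}\le c\kappa\lambda$. ∎

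## Appendix D. Technical lemmas

We use four standard facts (Davidson and Szarek, 2001; Vershynin, 2018; Wainwright, 2019).

- **(F1)** With probability at least $1-2e^{-x^2/2}$, an $n\times m$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt m+x$ and, if $m\le n$, smallest singular value at least $\sqrt n-\sqrt m-x$.
- **(F2)** Consider $m$ independent variables with sub-exponential norm at most $B$. For $0<x\le m$, their average is within $CB\sqrt{x/m}$ of its mean with probability at least $1-2e^{-x}$. The sub-exponential norm of a product of two variables is at most the product of their sub-Gaussian norms.
- **(F3)** A $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2B^2)}$.
- **(F4)** The unit sphere of $\mathbb R^m$ has a $1/4$-net with at most $9^m$ points. The maximum over this net of a seminorm, or of the absolute value of a quadratic form, is at least half its maximum over the sphere.

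**Lemma D.1.** *Under the conditions of Theorem 4.2 and with the notation of Appendix C, the following hold together with probability at least $1-1/D$.*

1. *The norms $\|\mathbf y\|$, $\|\mathbf r^\circ\|$ and $\max_j\|\Xi_j\|$ are at most $C\sqrt n$, and $\|\Xi\|\le C\sqrt D$. The singular values of $[\Phi,\Xi_{\mathcal A}]$ lie in $[\sqrt n/C,\,C\sqrt n]$.*
2. *The norms $\|\bar\Xi\|$, $\|F\|$ and $\|N-\psi I\|$ are at most $C\sqrt{n/D}$.*
3. *For every $\theta\in\mathbb R^n$, one can write $\Xi^\top\theta=w'+w''$ with $D^{-1}\sum_j\|w_j'\|^4\le C\|\theta\|^4$ and $\|w''\|^2\le Cn\|\theta\|^2$.*
4. *We have $\|\Pi\mathbf r^\circ\|\le C\sqrt n\lambda\delta$, and every admissible $w$ satisfies*
$$\big|n^{-1}(\Xi w)^\top\mathbf r^\circ-\psi\lambda\langle w,\zeta^\circ\rangle\big|\le C\lambda\delta .$$

*Proof.* By (17), taking $c$ small makes both $(k+d|\mathcal A|+\log D)/n$ and $n/D$ as small as needed.

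For the first item, apply (F2) to $y^2$ and $(r^\circ)^2$. The matrix bounds follow from (F1) with $x=\sqrt n/4$, the bounds on $\Psi$, and a union bound over $j$.

For the second, $\bar\Xi$ and $F$ have a bounded number of columns and independent centered Gaussian rows with covariance at most $(C/D)I$. So (F1) bounds their norms. For a unit vector $\theta$, we have $\Xi^\top\theta\sim N(0,\Psi)$. Hence $\theta^\top N\theta$ has mean $\psi$, and it is $D^{-1}$ times a sum of $dD$ independent $\chi_1^2$ variables with weights in $[0,M]$. Apply (F2) with $x=4n$, and then (F4).

For the third, define a norm on $\mathbb R^{dD}$ by
$$\mathcal N(w)=\min_{w=w'+w''}\bigg\{\Big(\frac1D\sum_j\|w_j'\|^4\Big)^{1/4}+\frac{\|w''\|}{\sqrt n}\bigg\}.$$
It is $n^{-1/2}$-Lipschitz, and $\mathbb E\,\mathcal N(\xi)\le C$. By (F3), each fixed unit $\theta$ satisfies $\mathcal N(\Xi^\top\theta)\le C$ with probability at least $1-e^{-4n}$. Fact (F4) makes this uniform in $\theta$.

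For the fourth, apply (F2) to the products of $r^\circ$ with unit linear functionals of $\phi$, of $\xi_{\mathcal A}$ and of each $\xi_j$, taking $x=C(\lambda^{-2}+\log D)$. By (F4), a union bound and (17), all deviations are at most $C\lambda\delta$, except with probability $D^{-2}$. The means were computed in Step 1 of Appendix C.1. Finally, $\|\Pi\mathbf r^\circ\|\le C\|\Phi^\top\mathbf r^\circ\|/\sqrt n$ by the first item.

The total failure probability is at most $CDe^{-n/C}+D^{-2}\le1/D$. ∎
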